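# On the optimality of isotropic excitation for the least absolute deviation estimator

Claude

*Autonomous unpublished manuscript*

**Summary**

The resilience of the Least Absolute Deviation (LAD) estimator is governed by the ℓ₁ concentration ratio of the regressor matrix. This paper examines whether isotropic regressors, uniformly distributed on the sphere of $\mathbb R^n$, tolerate the largest fraction of outliers under a prescribed bound $\xi$ on this ratio. Despite the symmetry of the problem, in general they do not. In every dimension $n\ge3$ they are outperformed for an open and dense set of levels $\xi$. For $n=4$ they are outperformed at the level $\xi=1/2$, which decides exact recovery. On the other hand, for every algebraic $\xi$ the possible gain decays faster than any power of $n$. This determines the complete asymptotic expansion of the best breakdown point of the LAD estimator, by an argument which uses the transcendence of $\ln2$. Both results are governed by the same resonances of spherical harmonics.

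**KEYWORDS:** system identification, robust regression, experiment design, concentration ratio, breakdown point

## 1 | INTRODUCTION

When a model has to be identified from data containing gross errors, the choice of the experiment affects how many of these errors can be corrected. Consider the system

$$y_t=x_t^\top\theta^\circ+v_t,\qquad t=1,\dots,N, \tag{1}$$

where $\theta^\circ\in\mathbb R^n$ is unknown and $r$ of the noise samples $v_t$ may be arbitrarily large. The LAD estimator minimizes $\sum_t|y_t-x_t^\top\theta|$. Bako [1] bounds its error in terms of the concentration ratio $\xi_r^1(X)$ of the matrix $X=[x_1\ \cdots\ x_N]$, and proposes to select the excitation so as to make this ratio small. Table 1 of that paper shows that rescaling Gaussian regressors to unit length raises the correctable fraction of outliers from 0.21 to 0.31 when $(n,N)=(2,100)$.

The rescaled regressors are uniformly distributed on the sphere. We ask whether this isotropic design can be improved further. A negative answer seems plausible, since the ratio is a worst case over directions and the sphere has no weak direction. However, the criterion is not convex in the design, so the usual symmetrization argument does not apply.

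The link between the regressors and the breakdown of the LAD estimator is classical [2,3,4]. Ellis and Morgenthaler [3] already consider designs of maximal breakdown, and [5] optimizes weights for a given design. For Gaussian regressors the correctable fraction is about 0.239 [6,7]. Benyamini, Kroó and Pinkus [8] study the corresponding threshold for subspaces of $L^1$, and Flores [9] shows that normalized random designs have a high breakdown point in every dimension. The evaluation of rotation-invariant designs is therefore not new. To our knowledge, the comparisons with all other designs given in Theorems 1–3 below are new.

Two earlier ideas enter the proofs. One is that an integral operator on the sphere can annihilate a harmonic for a dense set of parameter values, as in Ungar's theorem on spherical caps [10]. The other is that most projections of a high-dimensional distribution look alike [11] after a suitable linear change of coordinates [12,13].

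**Outline and contributions of this paper.** Section 2 states the design problem and solves it for $n=2$. Section 3 gives a criterion under which the isotropic design can be improved (Theorem 1). The criterion holds for an open dense set of levels in each dimension $n\geq 3$, and at the exact recovery level for $n=4$ (Theorem 2). Section 4 shows that the isotropic design is nevertheless optimal to all orders in $1/n$ (Theorem 3 and Corollary 1). Section 5 treats dynamic and multivariable data, and Section 6 concludes.

**Notation.** For $a\in\mathbb R^N$, $\|a\|_{1,[r]}$ is the sum of the $r$ largest $|a_t|$. We write $s_+=\max(s,0)$. The uniform probability on the unit sphere $\mathbb S^{n-1}$ is $\sigma$, and $\omega$ is the first coordinate of a vector with law $\sigma$. The density of $|\omega|$ on $[0,1]$ is $p(s)=p(0)(1-s^2)^{(n-3)/2}$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\mathrm{He}_l$ are the monic Hermite polynomials orthogonal for $\varphi$.

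## 2 | THE DESIGN PROBLEM

### 2.1 | Concentration ratio and tolerated fraction of outliers

**Definition 1** (Concentration ratio [1]). For $X\in\mathbb R^{n\times N}$ of rank $n$, let

$$\xi_r^1(X)=\max_{\eta\in\mathbb S^{n-1}}\frac{\|X^\top\eta\|_{1,[r]}}{\|X^\top\eta\|_1}.$$

By [1, Theorems 2 and 3], the LAD estimator corrects every pattern of $r$ outliers if and only if $\xi_r^1(X)<1/2$. In that case each estimate $\hat\theta$ obeys

$$\|X^\top(\hat\theta-\theta^\circ)\|_1\le\frac{2}{1-2\xi_r^1(X)}\big(\|v\|_1-\|v\|_{1,[r]}\big).$$

Prescribing a level $\xi<1/2$ thus limits the amplification of dense noise, while the level $1/2$ only asks for exact recovery.

**Definition 2** (Optimal fraction). For $\xi\in(0,1)$, let $\rho_n^\star(\xi)$ be the supremum of $r/N$ over all $r$, $N$ and $X\in\mathbb R^{n\times N}$ of rank $n$ such that $\xi_r^1(X)<\xi$.

Weighting the LAD cost amounts to rescaling the columns of $X$, so fixed weights are covered by this definition.

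We call *design* any compactly supported probability measure $\mu$ on $\mathbb R^n$, and denote by $\mu_X$ the empirical law of the columns of $X$. For a given level $\xi$, put

$$\psi(s)=\xi|s|-(|s|-1)_+,\qquad \rho(\mu)=\min_{\eta\in\mathbb S^{n-1}}\ \sup_{b>0}\int\psi(b\,x^\top\eta)\,d\mu(x). \tag{2}$$

The minimum exists by lower semicontinuity. The function $\psi$ is even, 1-Lipschitz, and concave on $[0,\infty)$.

**Lemma 1.** Let $n\ge2$ and $\xi\in(0,1)$.

(a) $\xi_r^1(X)<\xi$ if and only if $r/N<\rho(\mu_X)$.

(b) If $\mu_{X_N}\to\mu$ weakly, with uniformly bounded columns, then $\liminf\rho(\mu_{X_N})\ge\rho(\mu)$. Consequently $\rho_n^\star(\xi)=\sup_\mu\rho(\mu)$.

(c) The isotropic design has the value

$$\rho_n^{\rm iso}(\xi):=\rho(\sigma)=\mathbb P(|\omega|>\tau),\qquad\text{where }\tau\in(0,1)\text{ solves }(1-\tau^2)^{(n-1)/2}=\xi. \tag{3}$$

*Proof.* We use the standard identity

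$$\|a\|_{1,[r]}=\min_{\lambda\ge0}\Big[r\lambda+\sum_t(|a_t|-\lambda)_+\Big]. \tag{4}$$

It shows that $\|a\|_{1,[r]}<\xi\|a\|_1$ if and only if $r<\sum_t\psi(a_t/\lambda)$ for some $\lambda>0$. This gives (a).

For (b), let $\rho'<\rho(\mu)$. By compactness, finitely many values of $b$ suffice to make the integral in (2) exceed $\rho'$ for every $\eta$. For each of them the integrals against $\mu_{X_N}$ converge uniformly in $\eta$, which proves the first claim. The second follows from (a), since every design is such a limit with $N\to\infty$, and $\rho(\mu_X)>0$ forces rank $n$.

For (c), the function $g(w)=\mathbb E\,\psi(w\omega/\tau)$ is concave for $w>0$, and

$$g'(w)=\tau^{-1}\,\mathbb E\big[|\omega|\,(\xi-\mathbf 1\{w|\omega|>\tau\})\big]. \tag{5}$$

Since $\mathbb E[|\omega|\mathbf 1\{|\omega|>s\}]=(1-s^2)^{(n-1)/2}\,\mathbb E|\omega|$, we have $g'(1)=0$. Hence $\rho(\sigma)=g(1)=g'(1)+\mathbb P(|\omega|>\tau)$. □

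### 2.2 | The case of two parameters

The planar case is elementary and serves as a point of comparison.

**Proposition 1.** For $0<\xi\le1/2$ we have $\rho_2^\star(\xi)=2\xi/3$.

*Proof.* Repeating each column three times, we may assume that 3 divides $N$. We claim that $\xi^1_{N/3}(X)\ge1/2$. By continuity we may assume that the columns span distinct lines.

Choose three further lines $\eta_1^\perp,\eta_2^\perp,\eta_3^\perp$ which cut the columns into three equal groups, and scale the normals so that $\eta_1+\eta_2+\eta_3=0$. Let $I_j$ be the group whose double sector is not bounded by $\eta_j^\perp$. The form $(x^\top\eta_2)(x^\top\eta_3)$ is negative on $\eta_1^\perp\setminus\{0\}$, so it is positive on the sector of $I_1$. Thus $|x_t^\top\eta_1|=|x_t^\top\eta_2|+|x_t^\top\eta_3|$ for $t\in I_1$, and similarly for the other groups. Therefore

$$\sum_j\sum_{t\in I_j}|x_t^\top\eta_j|=\frac12\sum_j\|X^\top\eta_j\|_1,$$

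which proves the claim.

As $\xi_r^1$ is nondecreasing and $\xi_r^1/r$ is nonincreasing in $r$, we get $\xi_r^1(X)\ge\min\{3r/(2N),1/2\}$. Equality holds for $r\le N/3$ when $X$ repeats equally often three vectors which span the plane and sum to zero. □

Since $\rho_2^{\rm iso}(\xi)=\frac2\pi\arcsin\xi$, the circle is optimal at $\xi=1/2$ and at no smaller level.

## 3 | NON-OPTIMALITY IN FIXED DIMENSION

### 3.1 | A criterion for improving the isotropic design

From now on $n\ge3$. Let $P_l$ be the Gegenbauer polynomials, orthogonal for the law of $\omega$ and normalized by $P_l(1)=1$. We use the following facts [14]. First, $|P_l|\le1$ on $[-1,1]$ and

$$(qP_l')'=-l(l+n-2)\,pP_l,\qquad q(s):=(1-s^2)p(s). \tag{6}$$

Second, every spherical harmonic $Y$ of degree $l$ satisfies the Funk–Hecke formula

$$\int F(z^\top\eta)Y(z)\,d\sigma(z)=\mathbb E[F(\omega)P_l(\omega)]\;Y(\eta), \tag{7}$$

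and its average over $\{z\in\mathbb S^{n-1}:z^\top\eta=s\}$ is $P_l(s)Y(\eta)$.

For even $l\ge2$, define

$$\beta_l(s)=\frac{P_l(s)-P_l(0)-sP_l'(s)}{(l-1)(l+n-1)},\qquad \delta_l(s)=\frac{sP_l'(s)}{l(l+n-2)}.$$

**Lemma 2.** If $s\in(0,1)$ and $\delta_l(s)=0$, then $\beta_l(s)$ is nonzero and has the sign of $P_l(s)$.

*Proof.* We use Sonin's argument [15]. By (6), the function $P_l^2+(1-s^2)(P_l')^2/(l(l+n-2))$ has derivative $2(n-2)s(P_l')^2/(l(l+n-2))$. It is therefore strictly increasing on $[0,1]$. Since $P_l'(0)=P_l'(s)=0$, we get $|P_l(s)|>|P_l(0)|$. □

**Theorem 1.** Let $n\ge3$ and $\xi\in(0,1)$, and let $\tau$ be given by (3). If

$$(1-\tau^2)\,|\beta_l(\tau)\delta_l(\tau)|>2\tau^2\,|\beta_l(\tau)+\delta_l(\tau)| \tag{8}$$

for some even $l\geq 2$, then $\rho_n^\star(\xi)>\rho_n^{\rm iso}(\xi)$.

*Proof.* See Appendix A. □

The mechanism is simplest at a *resonance*, by which we mean a zero of $\beta_l+\delta_l$. Modulating the density of $\sigma$ by a harmonic of degree $l$ then leaves the integral in (2) unchanged at the scale $b=1/\tau$, in every direction. That scale is no longer the best one, and readjusting it produces a gain. A smaller second perturbation spreads the gain over all directions. Near a resonance, the lengths of the regressors are modulated as well.

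### 3.2 | Resonant levels

**Theorem 2.**

(a) For each $n\ge3$, the inequality $\rho_n^\star(\xi)>\rho_n^{\rm iso}(\xi)$ holds on an open dense subset of $(0,1)$.

(b) $\rho_4^\star(1/2)>\rho_4^{\rm iso}(1/2)\approx0.2763$.

*Proof.* (a) The map $\xi\mapsto\tau$ is a homeomorphism of $(0,1)$, and (8) is an open condition. It suffices to satisfy (8) somewhere in an arbitrary open interval $J\subset(0,1)$.

For large even $l$, the polynomial $P_l$ has at least three zeros in $J$ [15, Theorem 6.1.1]. Its zeros are simple, so it has a positive local maximum and a negative local minimum in $J$. By Lemma 2, $\beta_l+\delta_l$ has opposite signs at these two points. It therefore vanishes at some $\tau\in J$. By Lemma 2 again, $\beta_l(\tau)=-\delta_l(\tau)\ne0$, and (8) holds.

(b) Here $\tau^2=1-2^{-2/3}$. Since $0.62995^3<1/4<0.63^3$, the number $y=4\tau^2$ lies in $[1.48,1.4802]$. For $n=4$ and $l=8$ we have $9P_8(\tau)=y^4-7y^3+15y^2-10y+1$. Hence

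$$9\beta_8=-\frac{y(7y^3-35y^2+45y-10)}{77},\qquad 9\delta_8=\frac{y(4y^3-21y^2+30y-10)}{40},$$

$$9(\beta_8+\delta_8)=\frac{y(28y^3-217y^2+510y-370)}{3080}.$$

At $y=1.48$ the three cubics equal $2.628544$, $1.368768$ and $0.253376$. On the interval, their derivatives are bounded in absolute value by 13, 6 and 52. It follows that

$$|9\beta_8|>0.05,\qquad|9\delta_8|>0.05,\qquad|9(\beta_8+\delta_8)|<0.00013.$$

After multiplication by 81, the left side of (8) exceeds $0.62\times0.0025=0.00155$. The right side is below $18\times0.38\times0.00013<0.0009$. □

Thus, with four parameters, some finite matrix $X$ corrects a strictly larger fraction of outliers than the isotropic design does.

## 4 | ASYMPTOTIC OPTIMALITY TO ALL ORDERS

We now bound the gain that any design can achieve. Put $\zeta=\sqrt{2\ln(1/\xi)}$. As $n\to\infty$, the resonance equation of degree $l$ becomes $\mathrm{He}_{l-2}(\zeta)=\mathrm{He}_{l-2}(0)$; see (B9). The next theorem shows that each further resonance which is avoided reduces the bound by a factor $n$.

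**Theorem 3.** Let $\xi\in(0,1)$, let $k\ge2$ be an integer, and assume that

$$\mathrm{He}_{2j}(\zeta)\ne\mathrm{He}_{2j}(0),\qquad j=1,\dots,k-1. \tag{9}$$

There exist $C$ and $n_0$, depending only on $\xi$ and $k$, with the following property. If $n\ge n_0$, $X\in\mathbb R^{n\times N}$ has rank $n$, $\xi_r^1(X)<\xi$ and $r/N\ge\rho_n^{\rm iso}(\xi)$, then

$$\frac rN-\rho_n^{\rm iso}(\xi)\le\frac{C\ln n}{n^k}\qquad\text{and}\qquad N\ge\frac{n^k}{C}.$$

*Proof.* See Appendix B. □

The proof compares two effects of anisotropy. The gain, averaged over directions, is essentially quadratic in the harmonic components of the design. Away from resonances, the variation from one direction to another is linear in these components. A design which matches the sphere in every direction must cover the variation by the gain, and this forces the components to be very small.

**Corollary 1.** Assume that $\ln\xi$ is transcendental, as is the case for every algebraic $\xi\in(0,1)$. Then for every $k$:

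(a) $0\le\rho_n^\star(\xi)-\rho_n^{\rm iso}(\xi)=O(n^{-k})$ as $n\to\infty$.

(b) For $n$ large enough, $N\le n^k$ and $\xi_r^1(X)<\xi$ imply $r<\rho_n^{\rm iso}(\xi)N$.

In particular, the best breakdown point $\rho_n^\star(1/2)$ has the same expansion in powers of $1/n$ as the explicit quantity (3). It begins with

$$\rho_n^\star(1/2)=2\big(1-\Phi(\sqrt{2\ln2})\big)+\frac1{4n}\sqrt{\frac{\ln2}{\pi}}+O(n^{-2})\approx0.2390+\frac{0.1174}{n}. \tag{10}$$

*Proof.* The statement on algebraic $\xi$ is the Hermite–Lindemann theorem [16]. Each $\mathrm{He}_{2j}-\mathrm{He}_{2j}(0)$, $j\geq1$, is a nonzero polynomial with integer coefficients. Since $\zeta$ is transcendental, (9) holds for all $k$. Theorem 3, applied with $k+1$, gives (a) and (b).

For the expansion, let $y=(-(n-1)\ln(1-\omega^2))^{1/2}$, so that $|\omega|>\tau$ means $y>\zeta$. With $x=y^2/(n-1)$, the density of $y$ is proportional to

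$$\varphi(y)\big(x/(1-e^{-x})\big)^{1/2}=\varphi(y)\big(1+x/4+O(x^2)\big).$$

Integration gives $\rho_n^{\rm iso}(\xi)=2(1-\Phi(\zeta))+\zeta\varphi(\zeta)/(2n)+O(n^{-2})$. Further Taylor terms give the further coefficients. □

Resonances do affect the rate. Condition (9) first fails for $j=2$, at $\xi=e^{-3}$, and the decay in Corollary 1(a) is not uniform near this level.

**Proposition 2.** There exist levels $\xi_n\to e^{-3}$ and a constant $K$ such that $\rho_n^\star(\xi_n)-\rho_n^{\rm iso}(\xi_n)\ge n^{-K}$ for all large $n$.

*Proof.* See Appendix C. □

## 5 | EXTENSION TO DYNAMIC AND MIMO SYSTEMS

The upper bounds above hold for every matrix $X$, including those generated by ARX systems. The designs giving the lower bounds can be generated by a finite impulse response model, in which $x_t=[u_{t-1}\ \cdots\ u_{t-n}]^\top$ for a scalar input $u_t$.

**Proposition 3.** If a design $\mu$ is invariant under cyclic shifts of the coordinates, then there are uniformly bounded inputs whose regressor matrices satisfy $\mu_{X_N}\to\mu$.

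*Proof.* Choose $m$ points in the support of $\mu$ whose empirical law tends to $\mu$ as $m\to\infty$. For each point, apply $m$ periods of the $n$-periodic input whose regressors are the cyclic shifts of that point. Transitions affect a proportion at most $1/m$ of the regressors. The limit law is therefore the average of the cyclic shifts of $\mu$, which is $\mu$. □

This applies to $\sigma$. It also applies to the designs of Theorem 1, because the harmonic used in Appendix A is symmetric in the coordinates and the construction preserves this symmetry. The optimal planar design is generated by the periodic input $1,-1,0,1,-1,0,\dots$

For multivariable outputs, [1] uses a ratio $\xi_r^2(X)$ in which $|x_t^\top\eta|$ is replaced by $\|\Lambda x_t\|_2$ for a matrix $\Lambda$. Now $\|\Lambda x\|_2$ is proportional to the mean of $|e^\top\Lambda x|$ over unit vectors $e$, so $\xi_r^2\le\xi_r^1$. Matrices of rank one give equality. This averaging argument is known from joint sparse recovery [17]. All our results therefore hold for the sum-of-norms estimator as well.

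## 6 | CONCLUSION

**Summary of this paper.** We have compared isotropic excitation with all other designs for the LAD estimator.

- In each dimension $n\ge3$, the levels at which it is optimal form a nowhere dense set.
- For exact recovery, it is optimal with two parameters and not optimal with four.
- At every algebraic level, it is optimal to all orders in $1/n$, and in high dimension no record of polynomial length reaches its value.

**Discussions.** The improvements of Section 3 are perturbative and may be numerically small. We have not determined the exact value of $\rho_n^\star(1/2)$ for any $n\ge3$, and we do not know whether the isotropic value $1-1/\sqrt2$ is optimal for $n=3$. It also remains open whether, in high dimension, the nowhere dense set of levels at which the sphere is exactly optimal has positive measure.

## APPENDIX

## A PROOF OF THEOREM 1

*Step 1: the linearized operators.* Put

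$$k_1(s)=\frac{|s|}\tau\big(\xi-\mathbf 1\{|s|>\tau\}\big),\qquad k_0(s)=\psi(s/\tau)=k_1(s)+\mathbf 1\{|s|>\tau\}.$$

Let $K_if(\eta)=\int k_i(z^\top\eta)f(z)\,d\sigma(z)$, and let $Af(\eta)$ be the average of $f$ over $\{z^\top\eta=\tau\}$. The proof of Lemma 1(c) gives $K_01=\rho_n^{\rm iso}$ and $K_11=0$.

From (6) and $q'=-(n-1)sp$ we obtain, for $j\ge2$,

$$\int_s^1P_j\,p=\frac{q(s)P_j'(s)}{j(j+n-2)},\qquad\int_s^1yP_j(y)p(y)\,dy=\frac{q(s)\,(sP_j'(s)-P_j(s))}{(j-1)(j+n-1)}.$$

Moreover $q(\tau)=\xi q(0)$. Set $\kappa=q(\tau)/\tau$. By (7), the operators act on harmonics of even degree $j\ge2$ as the scalars

$$K_0=\kappa\,(\beta_j+\delta_j)(\tau),\qquad K_1=\kappa\,\beta_j(\tau),\qquad A=P_j(\tau). \tag{A1}$$

*Step 2: a second-order expansion.* Let $f$ and $a$ be smooth even functions on the sphere, with $\int f\,d\sigma=0$, and let $b$ be a real number. Suppose that $f$, $a$, $\nabla a$ and $b$ are $O(\varepsilon)$. Let $\mu$ be the law of $(1+a(z))z/\tau$ when $z$ has law $(1+f)\sigma$. Put $h=(1+a)(1+b)-1$ and $\nu=\tau p(\tau)$. We claim that, uniformly in $\eta$,

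$$\int\psi\big((1+b)x^\top\eta\big)\,d\mu(x)=\rho_n^{\rm iso}+K_0f(\eta)+K_1[h(1+f)](\eta)-\frac\nu2A[h^2](\eta)+O(\varepsilon^3). \tag{A2}$$

Indeed, $\psi((1+h)s/\tau)=k_0(s)+hk_1(s)-R$. Here $R=\big|(1+h)|s|/\tau-1\big|$ when $|s|$ lies between $\tau$ and $\tau/(1+h)$, and $R=0$ otherwise.

The term $R$ is $O(\varepsilon)$, is Lipschitz in $h$, and is supported in two antipodal bands of width $O(\varepsilon)$. Along a meridian through $\eta$, the function $h$ varies by $O(\varepsilon^2)$ across a band. At a cost $O(\varepsilon^3)$ we may therefore drop the factor $1+f$ in the integral of $R$, and freeze $h$ and $p$ at $|s|=\tau$. The remaining integral in $|s|$ equals $\tau h^2/(2(1+h))$. This proves (A2).

*Step 3: choice of the perturbation.* Write $\beta=\beta_l(\tau)$, $\delta=\delta_l(\tau)$ and $\alpha=\beta+\delta$. Let $Y(z)$ be the multiple of $P_l(\sum_iz_i/\sqrt n)$ with $\int Y^2d\sigma=1$. Take

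$$f=-\varepsilon\beta Y+\varepsilon^2f_2,\qquad a=\varepsilon\alpha Y+\varepsilon^2a_2,\qquad b=\varepsilon d\,Y(\eta),\qquad d=\frac\kappa\nu\beta\delta-\alpha P_l(\tau),$$

where $f_2$ and $a_2$ are chosen below. Since $\kappa/\nu=(1-\tau^2)/\tau^2$ and $|P_l|\le1$, condition (8) gives $|d|>|\alpha|$.

By (A1) and $K_11=0$, the term of order $\varepsilon$ in (A2) vanishes. The coefficient of $\varepsilon^2$ is $K_0f_2+K_1a_2+G$, where

$$G=d\Big(\kappa\beta\delta-\nu\alpha P_l(\tau)-\frac{\nu d}2\Big)Y^2-\alpha\beta K_1[Y^2]-\frac\nu2\alpha^2A[Y^2].$$

Its mean is

$$\bar G=\frac\nu2(d^2-\alpha^2)>0.$$

The function $G-\bar G$ is a sum of harmonics $G_j$ of degrees $j=2,4,\dots,2l$. By Lemma 2 and (A1), at least one of $K_0$ and $K_1$ is nonzero in each of these degrees. Hence we can choose $f_2$ and $a_2$ as linear combinations of the $G_j$ so that $K_0f_2+K_1a_2=\bar G-G$.

For small $\varepsilon$, the measure $\mu$ is then a design, and it does not depend on $\eta$. Using the scale $1+b$ in (2) gives

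$$\rho(\mu)\ge\rho_n^{\rm iso}+\varepsilon^2\bar G-O(\varepsilon^3)>\rho_n^{\rm iso}. \tag{A3}$$

Lemma 1(b) concludes the proof. □

## B PROOF OF THEOREM 3

Throughout, $n$ is large, and $c,C$ denote positive constants depending only on $\xi$ and $k$. We write $\langle\cdot\rangle$ for the average over $t$ and $\langle\!\langle\cdot\rangle\!\rangle$ for the average over all pairs $(t,t')$. Variances and $L^q$ norms refer to $\eta$ with law $\sigma$. Let $\bar P_l$ be the positive multiple of $P_l$ with $\mathbb E\bar P_l(\omega)^2=1$.

We have $n\tau^2\to\zeta^2$. The density $p_\Omega(y)=\tau p(\tau y)$ of $\Omega=|\omega|/\tau$ converges locally uniformly to $2\zeta\varphi(\zeta y)$ and is bounded by $Ce^{-cy^2}$. By convergence of moments, for fixed $l$ the polynomial $\bar P_l(y/\sqrt n)$ converges coefficientwise to $\mathrm{He}_l(y)/\sqrt{l!}$. Put $\rho=r/N$, so that $c\le\rho_n^{\rm iso}\le\rho<\xi$.

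*Step 1: normalization.* The ratio $\xi_r^1$ is continuous in $X$ and invariant under $X\mapsto LX$ for invertible $L$. We may thus assume that any $n$ columns are independent. For such a matrix, Forster's theorem [13] provides $L$ such that the normalized columns of $LX$ have second moment matrix $I/n$. We may therefore write

$$x_t=w_tz_t,\qquad w_t>0,\qquad z_t\in\mathbb S^{n-1},\qquad\langle z_tz_t^\top\rangle=I/n.$$

Define

$$s_t(\eta)=\frac{w_t|z_t^\top\eta|}\tau,\qquad S=\langle s_t\rangle,\qquad T_\lambda=\langle\mathbf 1\{s_t>\lambda\}\rangle,\qquad\bar T_\lambda=\int T_\lambda\,d\sigma=\langle\mathbb P(w_t\Omega>\lambda)\rangle.$$

Multiplying $X$ by a scalar, we also arrange that $\bar T_1=\rho$.

Integrate the inequality $\sum_{t\in I}s_t\le\xi\sum_ts_t$, valid for $|I|=r$, over $\eta$. It shows that any $r$ of the weights $w_t$ carry at most a fraction $\xi$ of their sum. Hence any $m\ge r$ of them carry at most a fraction $\xi m/r$.

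Let $\bar w=\langle w_t\rangle$. The weights above $\frac{1-\xi}2\bar w$ carry at least a fraction $\frac{1+\xi}2>\xi$. They therefore make up a proportion at least $\rho\frac{1+\xi}{2\xi}\ge\rho+2c_0$ of the indices, for a constant $c_0>0$. By Markov's inequality, a proportion at least $\rho+c_0$ of the weights lies in $[\frac{1-\xi}2\bar w,\bar w/c_0]$. Consequently

$$(\rho+c_0)\,\mathbb P\big(\tfrac{1-\xi}2\bar w\,\Omega>1\big)\le\bar T_1=\rho\le\bar w\,\mathbb E\Omega,$$

which gives $c\le\bar w\le C$.

A fixed proportion of the weights thus lies in a fixed compact subset of $(0,\infty)$. Hence $-\partial_\lambda\bar T_\lambda=\langle p_\Omega(\lambda/w_t)/w_t\rangle\ge c$ on $(0,2]$. Also, $S/\bar w$ is a convex combination of variables distributed as $\Omega$, to which Jensen's inequality applies. We obtain

$$|\bar T_\lambda-\rho|\ge c\min\{|\lambda-1|,1\},\qquad\int e^{cS^2}d\sigma\le C. \tag{B1}$$

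*Step 2: the averaged inequality.* Let $H(\eta)=\rho-\langle\psi(s_t(\eta))\rangle$. The function $\lambda\mapsto\rho\lambda+\langle(s_t-\lambda)_+\rangle-\xi S$ equals $H$ at $\lambda=1$ and has right derivative $\rho-T_\lambda$. Its minimum is negative, by (4) and $\xi^1_r(X)<\xi$. Hence

$$H\le\Gamma:=\int_0^1(\rho-T_\lambda)_+\,d\lambda+\int_1^\infty(T_\lambda-\rho)_+\,d\lambda.$$

Put

$$\gamma=\int\Gamma\,d\sigma,\qquad D=\big\langle\min\{(w_t-1)^2,|w_t-1|\}\big\rangle.$$

With $g$ as in (5), we have $\int H\,d\sigma=\rho-\rho_n^{\rm iso}+\langle g(1)-g(w_t)\rangle$. The function $g$ is concave, $g'(1)=0$, and $g''(w)=-w^{-3}p_\Omega(1/w)\le-c$ on $[1/2,2]$. Thus $\langle g(1)-g(w_t)\rangle\ge cD$. In particular $\int H\,d\sigma\ge0$, and we get

$$\rho-\rho_n^{\rm iso}+cD\le\gamma,\qquad\|H\|_{L^1}\le2\int H_+\,d\sigma\le2\gamma. \tag{B2}$$

*Step 3: reduction to a variance.* We claim that

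$$V\ge n^{-k}\ \text{ and }\ \sup_{\lambda>0}\operatorname{Var}T_\lambda\le V\quad\Longrightarrow\quad\gamma\le CV\ln n. \tag{B3}$$

Each integrand in $\Gamma$ is bounded by 1, and also by

$$\big(|T_\lambda-\bar T_\lambda|-|\bar T_\lambda-\rho|\big)_+\le\frac{(T_\lambda-\bar T_\lambda)^2}{|\bar T_\lambda-\rho|}.$$

The range $|\lambda-1|\le n^{-k}$ contributes at most $2n^{-k}$ to $\gamma$. By (B1), the rest of $[0,\ln n]$ contributes at most $CV\ln n$. Finally, $T_\lambda>\rho$ implies $S>\rho\lambda$, which has probability at most $Ce^{-c\lambda^2}$. The range $\lambda>\ln n$ therefore contributes $O(n^{-k})$. This proves (B3).

*Step 4: bounding the variance.* For a real sequence $(a_t)$ and even $l\ge2$, let $[a]_l$ be the $L^2$ norm of $\eta\mapsto\langle a_t\bar P_l(z_t^\top\eta)\rangle$. This is a seminorm, and (7) gives

$$[a]_l^2=\langle\!\langle a_ta_{t'}P_l(z_t^\top z_{t'})\rangle\!\rangle.$$

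Put $m_l=[1]_l$ and $M=m_4^2+m_6^2+\dots+m_{2k}^2$. Step 1 gives $\langle\!\langle(z_t^\top z_{t'})^2\rangle\!\rangle=1/n$, and hence $m_2=0$.

The kernel $(z^\top z')^{2k}$ is positive definite and equals 1 on the diagonal. By Schoenberg's theorem [18], $s^{2k}$ is a convex combination of $P_0,P_2,\dots,P_{2k}$. The coefficient of $P_0$ is $\mathbb E\omega^{2k}\le Cn^{-k}$. Keeping the diagonal terms for the lower bound, we obtain

$$\frac1N\le\langle\!\langle(z_t^\top z_{t'})^{2k}\rangle\!\rangle\le M+Cn^{-k}. \tag{B4}$$

Laplace's formula [14] states that $P_l(s)=\mathbb E(s+i\sqrt{1-s^2}\,\omega')^l$, where $\omega'$ is a coordinate of a uniform point of $\mathbb S^{n-2}$. The quantity in parentheses has modulus at most 1. So for $1\le j\le k$ and all $l\ge2j$,

$$|P_l(s)|\le\mathbb E\big(s^2+(\omega')^2\big)^j\le C(s^{2j}+n^{-j}).$$

The numbers $Q_j=\langle\!\langle\sup_{l\ge2j}|P_l(z_t^\top z_{t'})|\rangle\!\rangle$ therefore satisfy

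$$Q_1\le C/n,\qquad Q_k\le C(M+n^{-k}). \tag{B5}$$

The function $T_\lambda$ is even. Its harmonic component of even degree $l$ is $\langle\chi_l(\lambda/w_t)\bar P_l(z_t^\top\eta)\rangle$, where $\chi_l(y)=\mathbb E[\bar P_l(\omega)\mathbf 1\{\Omega>y\}]$. Bessel's inequality gives $\sum_l\chi_l(y)^2\le1$. By the Cauchy–Schwarz inequality in $l$, the components of degree at least $2j$ have total squared norm at most $Q_j$. Taking $j=1$ and using (B2) and (B3), we get the preliminary estimate

$$cD\le\gamma\le Cn^{-1}\ln n. \tag{B6}$$

Next, the triangle inequality gives $[a]_l\le\langle|a_t|\rangle$. The Cauchy–Schwarz inequality over pairs, with $P_l^2\le|P_l|$, gives $[a]_l^2\le\langle a_t^2\rangle Q_1^{1/2}$. Apply the first bound to the indices with $|w_t-1|>1$ and the second to the others. In view of (B6),

$$|a_t|\le C|w_t-1|\ \text{ for all }t\quad\Longrightarrow\quad[a]_l^2\le C(D^2+n^{-1/2}D)\le Cn^{-1/2}\gamma. \tag{B7}$$

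For even $l\le2k$ we have $|\chi_l|\le1$ and $|y\chi_l'(y)|=y\,|\bar P_l(\tau y)|\,p_\Omega(y)\le C$. Thus, uniformly in $\lambda$,

$$|\chi_l(\lambda/w)-\chi_l(\lambda)|\le C\min\{1,|\ln w|\}\le C|w-1|.$$

By (B7), the component of $T_\lambda$ of degree $2\le l\le2k$ has squared norm at most $2m_l^2+Cn^{-1/2}\gamma$. The higher degrees are controlled by $Q_k$. Hence (B3) and (B5) yield

$$\gamma\le C\big(M+n^{-1/2}\gamma+n^{-k}\big)\ln n. \tag{B8}$$

*Step 5: use of non-resonance.* Fix an even $l$ with $4\le l\le2k$. The component of degree $l$ of $H$ is

$$H_l(\eta)=-\langle\alpha_l(w_t)\bar P_l(z_t^\top\eta)\rangle,\qquad\alpha_l(w)=\mathbb E[\psi(w\Omega)\bar P_l(\omega)].$$

Since $\psi$ is 1-Lipschitz, $|\alpha_l(w)-\alpha_l(1)|\le C|w-1|$. By (B7),

$$\alpha_l(1)^2m_l^2\le2\|H_l\|_{L^2}^2+Cn^{-1/2}\gamma.$$

We compute the limit of $\alpha_l(1)$ by dominated convergence and two integrations by parts, using $\mathrm{He}_l\varphi=(\mathrm{He}_{l-2}\varphi)''$ and $\xi\varphi(0)=\varphi(\zeta)$:

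$$\alpha_l(1)\longrightarrow\frac1{\sqrt{l!}}\int\psi(y/\zeta)\,\mathrm{He}_l(y)\varphi(y)\,dy=\frac{2\varphi(\zeta)}{\zeta\sqrt{l!}}\big(\mathrm{He}_{l-2}(0)-\mathrm{He}_{l-2}(\zeta)\big). \tag{B9}$$

Assumption (9) therefore gives $|\alpha_l(1)|\ge c$.

It remains to bound $H_l$. For a polynomial of degree $l$ in Gaussian variables, the $L^4$ norm is at most $3^{l/2}$ times the $L^2$ norm [19, Theorem 5.10]. Applying this to the homogeneous extension of $H_l$ and factoring out the radius gives $\|H_l\|_{L^4}\le3^{l/2}\|H_l\|_{L^2}$ on the sphere. Since $\|H_l\|_{L^2}^2=\int HH_l\,d\sigma$, Hölder's inequality yields

$$\|H_l\|_{L^2}\le3^{l/2}\|H\|_{L^{4/3}}\le3^{l/2}\|H\|_{L^1}^{2/3}\|H\|_{L^4}^{1/3}\le C\gamma^{2/3}.$$

The last step uses (B2), $|H|\le1+S$ and (B1). By (B6), $\gamma^{4/3}\le Cn^{-1/4}\gamma$. Summing over $l$, we conclude that $M\le Cn^{-1/4}\gamma$.

*Step 6: conclusion.* Substitution in (B8) gives $\gamma\le C(n^{-1/4}\gamma+n^{-k})\ln n$. For large $n$ the first term can be absorbed on the left, so $\gamma\le Cn^{-k}\ln n$. With (B2), this is the first assertion. It also gives $M\le Cn^{-k}$, and (B4) yields the second. □

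## C PROOF OF PROPOSITION 2

For $l=6$, the limit (B9) is a positive multiple of $6-\zeta^2$, which changes sign at $\xi=e^{-3}$. By (7) and (A1), $\alpha_6(1)$ is a positive multiple of $(\beta_6+\delta_6)(\tau)$. By continuity, there are levels $\xi_n\to e^{-3}$ at which $(\beta_6+\delta_6)(\tau)=0$. Along this sequence $n\tau^2\to6$.

We apply Appendix A with $l=6$ and track the dependence on $n$. For even $j$ with $2\le j\le12$,

$$\tau\bar P_j'(\tau)\to j\sqrt6\,\mathrm{He}_{j-1}(\sqrt6)/\sqrt{j!}.$$

This limit is nonzero, because $\mathrm{He}_{j-1}(y)/y$ is an integer polynomial in $y^2$ with odd constant term. Also, $\bar P_j(1)^2$ is the dimension of the space of harmonics of degree $j$, which is at most $n^j$. Hence $|\delta_j(\tau)|\ge cn^{-j/2-1}$.

Since $\kappa$ is of order $n$, in each of these degrees one of the scalars $K_0,K_1$ in (A1) has modulus at least $cn^{-6}$. Since $\nu$ is of order 1 and $\alpha=0$, we have $\bar G=\kappa^2\delta_6^4/(2\nu)\ge cn^{-14}$.

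A harmonic of degree at most 12 and unit $L^2$ norm is bounded, together with its gradient, by $Cn^6$. It follows that $d$, $Y$, $f_2$, $a_2$ and their gradients are bounded by a fixed power of $n$. The same holds for $1/\tau$, $p$ and $p'$. These are the only quantities entering the remainder of (A2), and they enter it polynomially.

Thus, for some constant $K_0$, the remainder in (A3) is at most $n^{K_0}\varepsilon^3$ whenever $\varepsilon\le n^{-K_0}$. Taking $\varepsilon=n^{-K_0-15}$ proves the claim. □

## References

1. Bako L. On sparsity-inducing methods in system identification and state estimation. *International Journal of Robust and Nonlinear Control* (manuscript dated 2021).
2. He X, Jurečková J, Koenker R, Portnoy S. Tail behavior of regression estimators and their breakdown points. *Econometrica* 1990; 58: 1195-1214.
3. Ellis SP, Morgenthaler S. Leverage and breakdown in L₁ regression. *Journal of the American Statistical Association* 1992; 87: 143-148.
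4. Mizera I, Müller CH. Breakdown points and variation exponents of robust M-estimators in linear models. *Annals of Statistics* 1999; 27: 1164-1177.
5. Giloni A, Sengupta B, Simonoff JS. A mathematical programming approach for improving the robustness of least sum of absolute deviations regression. *Naval Research Logistics* 2006; 53: 261-271.
6. Dwork C, McSherry F, Talwar K. The price of privacy and the limits of LP decoding. In: ACM Symposium on Theory of Computing; 2007.
7. Karmalkar S, Price E. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055; 2018.
8. Benyamini Y, Kroó A, Pinkus A. L¹-approximation and finding solutions with small support. *Constructive Approximation* 2012; 36: 399-431.
9. Flores SA. Robustness of ℓ₁-norm estimation: from folklore to fact. *IEEE Signal Processing Letters* 2018.
10. Ungar P. Freak theorem about functions on a sphere. *Journal of the London Mathematical Society* 1954; 29: 100-103.
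11. Diaconis P, Freedman D. Asymptotics of graphical projection pursuit. *Annals of Statistics* 1984; 12: 793-815.
12. Klartag B. On nearly radial marginals of high-dimensional probability measures. *Journal of the European Mathematical Society* 2010; 12: 723-754.
13. Forster J. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 2002; 65: 612-625.
14. Atkinson K, Han W. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer. 2012.
15. Szegő G. *Orthogonal Polynomials (4th Ed.)*. American Mathematical Society. 1975.
16. Baker A. *Transcendental Number Theory*. Cambridge University Press. 1975.
17. Lai MJ, Liu Y. The null space property for sparse recovery from multiple measurement vectors. *Applied and Computational Harmonic Analysis* 2011; 30: 402-406.
18. Schoenberg IJ. Positive definite functions on spheres. *Duke Mathematical Journal* 1942; 9: 96-108.
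19. Janson S. *Gaussian Hilbert Spaces*. Cambridge University Press. 1997.
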